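\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand\Eb{\mathbb{E}}
\newcommand\Et{\widetilde{\mathbb{E}}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Vb{\overline{V}}
\newcommand\eps{\varepsilon}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Self-Organized Heavy Traffic in Large IEEE~802.11 Broadcast Networks with Buffering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many buffers are empty when the channel of an IEEE~802.11 broadcast network falls silent? We answer this question for $N$ identical stations obeying the greedy rules of Fayolle and Muhlethaler, without any decoupling assumption. The window $W$, the packet duration $T$ and the mini-slot are fixed, $N\to\infty$, and the Poisson rate of a station satisfies $1/N\ll\lambda\ll1/\log N$. The network is then ergodic, and the proportion of empty stations at a mini-slot is asymptotic to
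\[
\theta=\min\Bigl\{1,\frac{(W+1)\log(1/\lambda T)}{N\lambda T}\Bigr\}.
\]
Hence a phase transition takes place inside the ergodicity region, at $N\lambda T\sim(W+1)\log N$. In the whole range $(\log N)/N\ll\lambda\ll1/\log N$, the protocol keeps every queue in heavy traffic. There, the queue lengths multiplied by $\theta$ converge to independent exponential variables, the mean delay is asymptotic to $\frac{2W+1}{3W(W+1)}NT/\log(1/\lambda T)$, and the throughput without collision to $\frac W2\lambda T\log(1/\lambda T)$. When $\lambda\log N$ has a positive limit below an explicit bound, the mean number of empty stations and the mean backlog are found up to a constant factor.
\end{abstract}

\emph{MSC 2020 Subject Classification}: Primary 60K25; secondary 60J10, 60K35.

\section{Introduction}
Following Bianchi~\cite{Bi}, the IEEE~802.11 back-off is usually studied through one tagged station facing a channel whose slots are busy independently of each other. Fayolle and Muhlethaler~\cite{FM} solved this model for broadcast stations with infinite buffers, and described the network by a fixed point equation. In their solution, the probability that a station is empty vanishes at a rate $\lambda_{\max}$, beyond which there is no steady state.

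Their rules give the empty stations an active role. A packet reaching such a station during a transmission draws the counter zero with probability $1/(W+1)$. It then prolongs the busy period, during which all positive counters stay frozen. So the channel can hardly become idle while many buffers are empty. We ask how many can be empty when it does, and what this implies for the queues.

For $N\to\infty$, $W$ fixed and $1/N\ll\lambda\ll1/\log N$, we show that the busy periods regulate the number of empty stations at the level $N\theta$ given in the abstract. The first buffers to stay occupied in positive proportion appear at $\lambda\sim(W+1)\lambda_{\max}$. When moreover $\lambda\gg\lambda_{\max}$, the traffic intensity of every queue tends to $1$, although the network remains ergodic and $\lambda$ has not been tuned. This is a form of self-organized criticality, in the sense of~\cite{BTW}.

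That a zero counter gives immediate access to the channel is well known for saturated stations. It is the \emph{consecutive freeze process} of Ma and Chen~\cite{MC}; see also~\cite{TBX}. The closest rigorous results on large buffered networks are those of Cecchi, Borst, van Leeuwaarden and Whiting~\cite{CBLW}, who obtain geometric queue lengths for a CSMA model without collisions. As in the justification of decoupling in~\cite{CLJ}, their attempt rates are of order $1/N$, and heavy traffic arises only near the boundary of the stability region. With fixed protocol parameters, Combes, Mathieu and Bonald~\cite{CMB} recently exhibited another failure of decoupling, for saturated sources with exponential back-off. We are not aware of earlier work on the transition described here.

Section~\ref{sec:model} determines the number of empty stations and the mean backlog. It uses the steady-state drift method with a Lyapunov function transverse to the diagonal, as in~\cite{ES}, and the centre of mass of the lowest particles, which is familiar from the Atlas model~\cite{PP}. Section~\ref{sec:thr} gives the throughput, and Section~\ref{sec:law} the queue length distribution and the mean delay.

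\section{System parameters}\label{sec:para}
The data are those of~\cite{FM}.
\begin{itemize}
\item $N$ is the total number of stations ($M+1$ in~\cite{FM}).
\item $\lambda$ is the rate of the independent Poisson streams feeding them.
\item $\sigma>0$ and $T>0$ are the lengths of a mini-slot and of a full slot.
\item $W\ge1$ is the window. A back-off value $U$ is uniform on $\{0,\dots,W\}$.
\end{itemize}
We put
\[
p=\frac1{W+1},\quad \mu=\frac W2,\quad \kappa=\frac{2W+1}6,\quad a=\lambda T,\quad q=p(1-e^{-a}),
\]
so that $\Eb U=\mu$ and $\Eb U^2=2\mu\kappa$. In asymptotic statements, $W,\sigma,T$ are fixed, $N\to\infty$, and $\lambda=\lambda_N$ satisfies
\begin{equation}\label{eq:H}
N\lambda\to\infty,\qquad \mu a\log_{W+1}N\to\rho\in[0,1).\tag{H}
\end{equation}
Informally, $\log_{W+1}N$ is the length of a busy period when no buffer ever empties, and $\rho$ is the traffic intensity that a station would have in that case. The case $\rho=0$ is the range $1/N\ll\lambda\ll1/\log N$. Finally, let
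\[
\theta=\min\Bigl\{1,\frac{\log(1/a)}{Npa}\Bigr\},\qquad b=N\theta,\qquad \Lambda=1+\log(1/\theta).
\]
The following consequences of~\eqref{eq:H} will be used freely, for $N$ large:
\begin{equation}\label{eq:facts}
a=O\Bigl(\frac1{\log N}\Bigr),\quad \frac1N=o(a),\quad \frac b{\log N}\to\infty,\quad \Lambda\le\frac1\theta\le N,\quad \rho>0\Rightarrow\theta\to0.
\end{equation}
Positive constants $c,C$ do not depend on $N$. These constants and all $o(\cdot)$ terms are uniform in the initial state.

\section{Model of the coupled network in greedy mode}\label{sec:model}
\subsection{Dynamics}
At a slot boundary, station $j$ holds $Q_j$ packets and a counter $K_j\in\{0,\dots,W\}$, with $K_j=0$ if $Q_j=0$. It is \emph{ready} if $K_j=0<Q_j$.
\begin{itemize}
\item If some station is ready, the slot is full. Each ready station sends one packet, which leaves the system whether or not it collides. No counter is decremented.
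\item Otherwise the slot is a mini-slot, and each positive counter decreases by one.
\item At the end of the slot the new arrivals are added. Each station that was empty or ready, and now holds a packet, draws an independent copy of $U$ as its counter.
\end{itemize}
For each station these are the transitions of~\cite[Section~3.1]{FM}, the event \emph{channel busy} being now the actual event that another station is ready.

A \emph{cycle} consists of a mini-slot and of the $L\ge0$ full slots that follow it. Its duration is $Z=\sigma+TL$. We observe the Markov chain at the beginning of the cycles. A prime denotes the value one cycle later, $\Eb_x$ the expectation from state $x$, and $\|\cdot\|$ the corresponding $L^2$ norm.

Any full slot ends the cycle with conditional probability at least $(1-p)^N$. So, for fixed $N$, all moments of $L$ are bounded uniformly in $x$, and it is enough to establish ergodicity for this embedded chain. The empty state is accessible from every state and is aperiodic.

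Define the \emph{workload} of station $j$ as the expected number of decrements it still needs, and set
\[
V_j=K_j+\mu(Q_j-1)^+,\qquad \Vb=\frac1N\sum_jV_j,\qquad G=\#\{j:V_j=0\}.
\]
Note that $|Q_j-V_j/\mu|\le1$. At the beginning of a cycle, $G$ is the number of empty stations. In a slot of length $\Delta$ bringing $\alpha_j$ packets to station $j$, the increment of $V_j$ is
\begin{equation}\label{eq:slot}
\mu\lambda\Delta-\ind{\text{mini-slot},\,V_j>0}+\zeta_j,\qquad
\zeta_j=\mu(\alpha_j-\lambda\Delta)+\ind{j\text{ draws}}(U_j-\mu).
\end{equation}
Given the past, the $\zeta_j$ are independent and centred, with bounded moments of every order. Summing over a cycle gives
\begin{equation}\label{eq:cycle}
V_j'=V_j-1+\ind{V_j=0}+\mu\lambda Z+M_j,
\end{equation}
where, by optional stopping, $\Eb_xM_j=0$ and $\Eb_xM_iM_j=0$ for $i\ne j$.

\subsection{Two steady-state equations}
The term $\mu\lambda Z$ in~\eqref{eq:cycle} is common to all stations, so it disappears from $D=\sum_j(V_j-\Vb)^2$. Expanding the squares, we get
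\begin{equation}\label{eq:D}
\Eb_x[D'-D]=-2G\Vb+G\Bigl(1-\frac GN\Bigr)+\Bigl(1-\frac1N\Bigr)\sum_j\Eb_xM_j^2 .
\end{equation}
When the chain is ergodic, $\Eb$ stands for its stationary expectation, and $\pi_0=\Eb G/N$ is the probability that a given station is empty at a mini-slot.

\begin{prop}\label{prop:exact}
For any $N$ and $\lambda$ such that the chain is ergodic and $\Eb\Vb<\infty$,
\begin{align}
\mu\lambda\,\Eb Z&=1-\pi_0,\label{eq:rate}\\
\Eb[G\Vb]&=(N-1)\kappa(1-\pi_0)+\tfrac12\Eb\bigl[G(1-G/N)\bigr].\label{eq:PK}
\end{align}
\end{prop}
\begin{proof}
If $\Phi$ and $\Phi'$ have the same law and $\Phi'-\Phi$ is integrable, then $\Eb[\Phi'-\Phi]=0$, by truncation and dominated convergence. Since $\Eb\Vb<\infty$ and $\|V_j'-V_j\|$ is bounded in $x$, this applies to all the linear, quadratic and piecewise quadratic functions of the workloads used below. The choice $\Phi=V_j$ and the symmetry of the stations give~\eqref{eq:rate}.

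The number of draws at station $j$ in a cycle is the number of arrivals minus the increment of $(Q_j-1)^+$, so its mean is $\lambda\Eb Z$. Hence~\eqref{eq:slot} yields
\[
\Eb M_j^2=(\mu^2+\operatorname{Var}U)\lambda\Eb Z=2\kappa(1-\pi_0),
\]
and~\eqref{eq:PK} follows from~\eqref{eq:D}.
\end{proof}

By~\eqref{eq:rate}, $1-\pi_0$ is the traffic intensity of a queue. By~\eqref{eq:PK}, the mean backlog will be known once $G$ is shown to be nearly constant.

\subsection{Busy periods of a large network}\label{sec:busy}
Hypothesis~\eqref{eq:H} is assumed from now on. A station is called \emph{light} if $V_j=0$, \emph{heavy} if it is ready with at least two packets, and \emph{frozen} if $K_j\ge1$. In a full slot the stations move independently, as follows.
\begin{itemize}
\item A light station ends the slot ready, frozen or empty, with respective probabilities $q$, $Wq$ and $e^{-a}$.
\item A heavy station ends it ready with probability $p$, and frozen otherwise.
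\item A frozen station stays frozen.
\end{itemize}
Number the full slots of the cycle $t=0,\dots,L-1$. Let $G_t,H_t,X_t$ count the light, heavy and ready stations at the beginning of slot $t$. Then $L=\min\{t:X_t=0\}$ and $G'=G_L$. The \emph{free evolution} is obtained by treating every slot $t\ge0$ as full, even after $L$. It coincides with the network up to time $L$, and its stations are independent given the state at $t=0$.

In the absence of heavy stations, slot $t$ is the last one with probability $(1-q)^{G_t}$, whereas $G_t$ changes on the time scale $1/a$. When $\theta<1$, these two rates balance at $G_t\approx b$. To make this precise, fix $\eps\in(0,1/3)$, on which the constants may depend. Call a full slot \emph{low} if $G_t<(1-2\eps)b$, and let $L_-$ be the number of low slots in the cycle.

\begin{lem}\label{lem:busy}
Uniformly in the initial state,
\begin{gather}
\|aL\|\le C\Lambda,\qquad \mu a\,\Eb_xL_-\le\rho+o(1),\qquad \|\mu aL_-\|\le2\rho+o(1),\label{eq:L}\\
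\bigl\|(G'-(1+\eps)b)^+\bigr\|=o(b).\label{eq:Gup}
\end{gather}
\end{lem}
The proof is given in Appendix~\ref{sec:app}. Estimate~\eqref{eq:Gup} bounds $G$ from above. No lower bound can hold uniformly in the initial state, since all the queues may be long. To obtain one in steady state, let
\[
k=\lceil(1-3\eps)b\rceil,\qquad \Theta=\min_{|J|=k}\frac1k\sum_{j\in J}V_j,\qquad \eta=\Bigl(1-\frac Gk\Bigr)^+ .
\]
The point of this choice is that a mini-slot lowers $\Theta$ by $\eta$, while essentially only the low slots can raise it.

\begin{lem}\label{lem:drift}
Uniformly in the initial state, $\|(\Vb'-\Vb)^+\|\le C\Lambda$ and
\begin{align}
\Eb_x[\Theta'-\Theta]&\le-\eta+\rho+o(1),\label{eq:d1}\\
\Eb_x[\Theta'\Vb'-\Theta\Vb]&\le(-\eta+\rho+o(1))\Vb+\eta+o(1/\theta).\label{eq:d2}
\end{align}
\end{lem}
\begin{proof}
Let $A_j$ be the number of arrivals at station $j$ during the cycle. Wald's identity $\Eb_x(A_j-\lambda Z)^2=\lambda\Eb_xZ$ and~\eqref{eq:L} give $\|A_j\|\le C\Lambda$. Throughout the cycle, the workload of $j$ is at most $V_j+W+\mu A_j$. Average this bound over all stations, and over the $k$ stations which are lowest at the start. We obtain a variable $\xi\ge0$ such that
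\begin{equation}\label{eq:xi}
\Theta_t\le\Theta+\xi,\quad \Vb_t\le\Vb+\xi\quad(0\le t\le L),\qquad\|\xi\|\le C\Lambda.
\end{equation}
This proves the first claim.

In each slot, bound the new value of $\Theta$ by the new average over a set $J$ which was minimizing at the beginning of that slot. By~\eqref{eq:slot}, the conditional covariance of this average with the new $\Vb$ is at most $C/N=o(a)$. There are three kinds of slots.

\emph{The mini-slot.} The average over $J$ has drift $-\eta+\mu\lambda\sigma$, and $\Vb$ has drift $-(1-G/N)+\mu\lambda\sigma$. If $\Theta>0$, then $G<k\le N\theta$. So the drift of $\Theta$ is at most $-\eta+o(1)$, and that of $\Theta\Vb$ is at most
\[
-\eta\Vb-(1-\theta)\Theta+\eta+o(1)(1+\Vb).
\]

\emph{Low slots.} The two drifts are at most $\mu a$ and $\mu a(\Theta_t+\Vb_t+o(1))$. By~\eqref{eq:L}, \eqref{eq:xi} and the Cauchy--Schwarz inequality, their expected sums over the cycle are at most
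\[
\rho+o(1)\qquad\text{and}\qquad(\rho+o(1))(\Theta+\Vb+C\Lambda).
\]

\emph{Other full slots.} Here $\Theta_t=0$, and $\Theta_{t+1}=0$ unless $G_{t+1}<k$. As $G_{t+1}$ dominates a binomial variable with parameters $(G_t,e^{-a})$, this event has conditional probability at most $e^{-cb}$, by Chernoff's bound. By Cauchy--Schwarz, both drifts are at most $Ce^{-cb/2}(1+\Vb_t)$. Now $e^{-cb/2}$ is smaller than any power of $1/N$, while $\|L\|$ and $\|\xi\|$ are polynomially bounded. The total contribution is thus $o(1)$ for $\Theta$, where the factor $1+\Vb_t$ is not needed, and $o(1)(1+\Vb)$ for $\Theta\Vb$.

Adding up gives~\eqref{eq:d1}. For~\eqref{eq:d2}, recall that either $\rho=0$ or $\theta\to0$. In both cases the total coefficient $\rho-(1-\theta)+o(1)$ of $\Theta$ is at most $o(1)$, and $(\rho+o(1))\Lambda=o(1/\theta)$. Since $\Theta\le\Vb$, the result follows.
\end{proof}

\subsection{Empty stations and mean backlog}
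\begin{thm}\label{th:main}
Under~\eqref{eq:H}, the network is ergodic for all large $N$. Setting $\omega(\theta)=(1-\theta)(\kappa+\theta/2)$, we have
\begin{gather}
1-\rho-o(1)\le\frac{\pi_0}\theta\le1+o(1),\label{eq:main1}\\
\omega(\theta)-o(1)\le\theta\,\Eb\Vb\le\frac{\omega(\theta)}{1-\rho}+o(1).\label{eq:main2}
\end{gather}
If $\rho=0$, then moreover $G/(N\theta)\to1$ in $L^1$.
\end{thm}
\begin{proof}
We use Foster's criterion in the following form~\cite[Theorems~11.3.4 and~14.3.7]{MT}. Suppose that a countable chain has an aperiodic state accessible from all states, and that $\Eb_x[\Phi'-\Phi]\le-f(x)+\mathrm{const}$, where $\Phi,f\ge0$ and the sublevel sets of $f$ are finite. Then the chain is ergodic and $\Eb f<\infty$.

Take $\Phi=D+2k\Theta\Vb$. Since $G+k\eta\ge k$, relations~\eqref{eq:D} and~\eqref{eq:d2} give, for $N$ large,
\[
\Eb_x[\Phi'-\Phi]\le-k(1-\rho)\Vb+C_N,
\]
with $C_N$ independent of $x$. So the chain is ergodic, $\Eb\Vb<\infty$, and Proposition~\ref{prop:exact} applies.

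In steady state, \eqref{eq:d1} and~\eqref{eq:Gup} yield
\[
\Eb(k-G)^+=k\,\Eb\eta\le(\rho+o(1))k,\qquad \Eb(G-(1+\eps)b)^+=o(b).
\]
As $\eps$ is arbitrary, this proves~\eqref{eq:main1} and the last assertion. Inserting these results in~\eqref{eq:PK}, and recalling that $\theta\to0$ when $\rho>0$, we find
\begin{equation}\label{eq:GV}
\Eb[G\Vb]=N(\omega(\theta)+o(1)).
\end{equation}

It remains to separate $G$ from $\Vb$. By stationarity, \eqref{eq:Gup} and the first claim of Lemma~\ref{lem:drift},
\begin{align*}
\Eb[G\Vb]=\Eb[G'\Vb']&\le(1+\eps)b\,\Eb\Vb+\Eb\bigl[(G'-(1+\eps)b)^+\bigl(\Vb+(\Vb'-\Vb)^+\bigr)\bigr]\\
&\le(1+\eps+o(1))\,b\,\Eb\Vb+o(N),
\end{align*}
because $b\Lambda\le N$. In the other direction, $\Eb\eta\le\rho+o(1)=o(1/\theta)$, so~\eqref{eq:d2} gives $\Eb[\eta\Vb]\le(\rho+o(1))\Eb\Vb+o(1/\theta)$. Since $G\ge k(1-\eta)$,
\[
\Eb[G\Vb]\ge(1-3\eps)(1-\rho-o(1))\,b\,\Eb\Vb-o(N).
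\]
Comparing both bounds with~\eqref{eq:GV} and letting $\eps\to0$ proves~\eqref{eq:main2}.
\end{proof}

If $N\lambda T\sim\gamma(W+1)\log N$, then $\rho=0$ and $\theta\to\min(1,1/\gamma)$. This gives the phase transition.

\begin{cor}\label{cor:phase}
Let $N\lambda T\sim\gamma(W+1)\log N$, with $\gamma>0$ fixed. Then
\[
\pi_0\to\min\Bigl(1,\frac1\gamma\Bigr),\qquad \Eb\Vb\to(\gamma-1)^+\Bigl(\frac{2W+1}6+\frac1{2\gamma}\Bigr).
\]
\end{cor}

\begin{rem}
The fixed point model of~\cite[Section~3.4]{FM} has
\[
\lambda_{\max}=\frac{1-z}{T(1-z^N)+\sigma z^N},\qquad 2z^N=W(1-z),\quad 0<z<1 .
\]
Here $1-z\sim(\log N)/N$, so $\lambda_{\max}$ corresponds to $\gamma=1/(W+1)$. At that rate, almost all stations of the coupled network are still empty at a mini-slot. The transition comes at a rate $W+1$ times larger, and it does not destroy ergodicity.

At the other end of the range, Theorem~\ref{th:main} shows that for every fixed $\rho\in(0,1)$, however small, the mean number of empty stations is only of order $\log N\log\log N$. The mean queue length is then of order $N/(\log N\log\log N)$.
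\end{rem}

\section{Throughput without collision}\label{sec:thr}
Let $S$ be the number of full slots of a cycle having exactly one transmitter. The throughput without collision is the fraction of time $\mathcal T=T\,\Eb S/\Eb Z$ occupied by these slots. It is governed by the number of empty stations as well.

\begin{lem}\label{lem:S}
Uniformly in the initial state, $\Eb_xS=qe^a\,\Eb_xG'+O(1)$.
\end{lem}
\begin{proof}
Condition on the past at the beginning of a slot $t<L$. The event $X_{t+1}=0$ has probability $P_t=(1-q)^{G_t}(1-p)^{H_t}$, and the event $X_{t+1}=1$ has probability
\[
\Bigl(\frac{q}{1-q}G_t+\frac1WH_t\Bigr)P_t .
\]
Furthermore, $G_{t+1}\ind{X_{t+1}=0}$ has conditional mean $e^{-a}G_tP_t/(1-q)$. Summing over $t<L$,
\begin{equation}\label{eq:S}
\Eb_xS=\Pb_x(X_0=1)+qe^a\,\Eb_x[G';L\ge1]+\frac1W\Eb_x\sum_{t<L}H_tP_t .
\end{equation}
In the mini-slot, each empty station becomes ready with probability $p(1-e^{-\lambda\sigma})\ge cq$, and no buffer is emptied. Hence
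\begin{equation}\label{eq:L0}
\Eb_x[(G')^n;L=0]\le G^ne^{-cqG}=O(q^{-n}),\qquad n=1,2,
\end{equation}
and the restriction $L\ge1$ in~\eqref{eq:S} can be removed at a cost $O(1)$.

To bound the last term, run the free evolution for two slots. A heavy station is then ready with probability at most $p^2$. For a light station this probability is at most
\[
e^{-a}(1+pa)q+\tfrac12p^2a^2=q-p\bigl(1-\tfrac32p\bigr)a^2+O(a^3)\le q,
\]
as $p\le1/2$. Thus $L\le t+2$ has conditional probability at least
\[
(1-q)^{G_t}(1-p^2)^{H_t}=(1+p)^{H_t}P_t\ge pH_tP_t.
\]
At most two indices $t<L$ satisfy $L\le t+2$, whence $\Eb_x\sum_{t<L}H_tP_t\le2/p$.
\end{proof}

\begin{thm}\label{th:thr}
Assume~\eqref{eq:H} with $\rho=0$, and $\limsup\theta<1$. Then
\[
\Eb L\sim\frac{2(1-\theta)}{W\lambda T},\qquad \mathcal T\sim\frac{W\lambda T\log(1/\lambda T)}{2(1-\theta)} .
\]
\end{thm}
\begin{proof}
By~\eqref{eq:rate} and Theorem~\ref{th:main}, $\Eb Z\sim(1-\theta)/(\mu\lambda)\to\infty$. By Lemma~\ref{lem:S}, $\Eb S\sim qb\sim\log(1/a)$.
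\end{proof}

In the setting of Corollary~\ref{cor:phase}, with $\gamma>1$, this reads
\[
\mathcal T\sim\frac{W(W+1)}2\,\frac{\gamma^2}{\gamma-1}\,\frac{\log^2N}N ,
\]
which is minimal at $\gamma=2$. Beyond this point, to leading order, more traffic makes the busy periods \emph{shorter} and the throughput \emph{larger}.

\section{About the queue length distribution and the delay}\label{sec:law}
We now observe the stationary network at an arbitrary instant. The corresponding expectation is $\Et f=\Eb\int_0^Zf(s)\,ds/\Eb Z$, and $Q_j$ counts all packets present at station $j$, including the one being sent.

\begin{thm}\label{th:law}
Let $(\log N)/N\ll\lambda\ll1/\log N$. For each fixed $n$, the time-stationary law of $(\theta Q_1,\dots,\theta Q_n)$ converges to that of $n$ independent exponential variables with mean $(2W+1)/(3W)$. The mean sojourn time of a packet is asymptotic to
\begin{equation}\label{eq:delay}
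\frac{2W+1}{3W(W+1)}\,\frac{NT}{\log(1/\lambda T)} .
\end{equation}
\end{thm}
\begin{proof}
Here $\rho=0$ and $\theta\to0$, so Theorem~\ref{th:main} gives $\pi_0\sim\theta$ and $\Eb\Vb\sim\kappa/\theta$. We shall see that only the exponential law is compatible with these two values.

\emph{Step 1: the mean.} Attach to each packet, on arrival, the counter value it will draw. Let $Y_j$ be the total number of decrements still needed by the packets of station $j$, each decrement being counted at the start of its mini-slot. Then $Y_j$ jumps by an independent copy of $U$ at each arrival, and is replaced by $(Y_j-1)^+$ at the start of each cycle. Just before this replacement, $Y_j=0$ exactly when the station is empty, and the conditional mean of $Y_j$ given the state is $V_j$.

The increment of a function $f(Y)$ over a stationary cycle has mean zero whenever it is integrable. By~\eqref{eq:rate} and the compensation formula for Poisson processes,
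\begin{equation}\label{eq:bal}
\frac{1-\pi_0}\mu\;\Et\sum_j\Eb_U\bigl[f(Y+Ue_j)-f(Y)\bigr]=\Eb\bigl[f(Y)-f((Y-1)^+)\bigr],
\end{equation}
where $e_j$ is the $j$th unit vector and $\Eb_U$ averages over $U$ alone. We use~\eqref{eq:bal} for $f=Y_1^2$, whose jumps at arrivals are nonnegative, and for a Lipschitz function. The first choice gives
\begin{equation}\label{eq:EY}
\Et Y_1=\frac{\Eb\Vb}{1-\pi_0}-\kappa-\frac12\sim\frac\kappa\theta .
\end{equation}
At any instant, $Y_j$ is the sum of a term in $[0,W]$ and of $Q_j$ or $Q_j-1$ values not yet drawn. These values are independent copies of $U$, given the history of the queues and counters. Therefore $|\Et Y_j-\mu\Et Q_j|\le W$ and
\begin{equation}\label{eq:YQ}
\Et(Y_j-\mu Q_j)^2\le C(1+\Et Q_j)=O(1/\theta).
\end{equation}
In particular $\Et Q_j\sim\kappa/(\mu\theta)$, and Little's formula yields~\eqref{eq:delay}.

\emph{Step 2: an entropy balance.} For $y\in\mathbb Z$, let $F(y)=N^{-1}\#\{j:Y_j>y\}$, so that $F(y)=1$ for $y<0$. All sums over $y$ below run over $y\ge0$. Put $\delta=b^{-1/2}$, and define $\psi$ on $[0,1]$ by
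\[
\psi''(v)=-\frac1{v+\delta},\qquad\psi(0)=\psi(1)=0 .
\]
We apply~\eqref{eq:bal} to $f=\sum_y\psi(F(y))$, a regularized form of the cumulative residual entropy of~\cite{RCVW}.

A mini-slot shifts $F$ and lowers $f$ by $\psi(1-G/N)$. As $\psi$ is concave and $\psi'(1)=\int_0^1v\psi''(v)\,dv\ge-1$, the right-hand side of~\eqref{eq:bal} is at most $\pi_0$.

A jump of size $u$ raises $F(y)$ by $1/N$ for exactly $N(F(y-u)-F(y))$ stations. Moreover, by telescoping,
\[
\sum_y\bigl(F(y-u)-F(y)\bigr)=u,\qquad\sum_y\bigl(\psi(F(y-u))-\psi(F(y))\bigr)=0 .
\]
Since $N(\psi(v+1/N)-\psi(v))\ge\psi'(v)-1/(2N\delta)$, it follows that
\[
\sum_j\bigl[f(Y+ue_j)-f(Y)\bigr]\ge\sum_yB\bigl(F(y),F(y-u)\bigr)-\frac u{2N\delta},
\]
where, for $v\le v'$,
\begin{align*}
B(v,v')&=\psi(v)+\psi'(v)(v'-v)-\psi(v')=\iint_{v<r<s<v'}\frac{dr\,ds}{r+\delta}\\
&\ge\iint_{v<r<s<v'}\frac{dr\,ds}{\sqrt{(r+\delta)(s+\delta)}}=2\bigl(\sqrt{v'+\delta}-\sqrt{v+\delta}\bigr)^2 .
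\end{align*}
Set $\varphi=\sqrt{F+\delta}-\sqrt\delta$. As $1/(N\delta)=\theta/\sqrt b=o(\theta)$, we conclude that
\begin{equation}\label{eq:fisher}
\Et\,\Eb_U\sum_y\bigl(\varphi(y)-\varphi(y-U)\bigr)^2\le\frac{\mu\theta}2+o(\theta).
\end{equation}

\emph{Step 3: completing the square.} Let $\beta_u=u\theta/(2\kappa)$. Since $\varphi$ is constant on the negative integers, we have the identity
\begin{align*}
\sum_y\bigl(\varphi(y)-(1-\beta_u)\varphi(y-u)\bigr)^2
={}&(1-\beta_u)\sum_y\bigl(\varphi(y)-\varphi(y-u)\bigr)^2\\
&+\beta_u^2\sum_y\varphi(y)^2-(1-\beta_u)\beta_u\,u\,\varphi(-1)^2 .
\end{align*}
Take $u=U$ and average. We have $\varphi^2\le F$, $\Et\sum_yF(y)=\Et Y_1$ and $\varphi(-1)\to1$. By~\eqref{eq:fisher}, \eqref{eq:EY} and $\Eb U^2=2\mu\kappa$, the mean of the right-hand side is at most
\[
\frac{\mu\theta}2+\frac{\mu\theta}2-\mu\theta+o(\theta)=o(\theta).
\]
On the left we keep only the value $U=1$, of probability $p$. With $w=1-\beta_1$ and $d(y)=\varphi(y)-w\varphi(y-1)$, this gives $\Et\sum_yd(y)^2=o(\theta)$. Solving the recursion for $\varphi$ and using Cauchy--Schwarz,
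\[
\Et\sup_{y\ge0}\bigl|\varphi(y)-w^{y+1}\varphi(-1)\bigr|^2\le\frac{\Et\sum_yd(y)^2}{1-w^2}\to0 .
\]
Since $|\varphi-\sqrt F|\le\sqrt\delta$, we obtain $\sup_{y\ge0}|F(y)-e^{-\theta y/\kappa}|\to0$ in probability. Thus the empirical law of the $\theta Y_j$ converges to the exponential law with mean $\kappa$. By exchangeability, $(Y_1,\dots,Y_n)$ is a sample without replacement from the $N$ values, so its components are asymptotically independent. Finally, \eqref{eq:YQ} allows us to replace $Y_j$ by $\mu Q_j$.
\end{proof}

For example, if $\lambda T=N^{-\nu}$ with $0<\nu<1$, the mean delay is asymptotic to
\[
\frac{2W+1}{3W(W+1)\nu}\,\frac{NT}{\log N}.
\]
Within this range, multiplying the load by a power of $N$ changes the delay only by a constant factor.

\section{Conclusion}
Buffers and frozen counters together create a feedback in the greedy broadcast protocol. An excess of empty stations prolongs the busy periods and fills the buffers, while a deficit shortens them and lets the queues drain. For $1/N\ll\lambda\ll1/\log N$, this feedback fixes the number of empty stations, and the other results of the paper were derived from that number.

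These results are asymptotic. The new phase requires $N$ to be large compared with $W^2$, and almost all packets collide in it. It is compatible with ergodicity because broadcast packets are never retransmitted.

Two points remain open. For $0<\rho<1$, the bounds of Theorem~\ref{th:main} differ by the factor $1-\rho$; we expect, but have not proved, that the constants found for $\rho=0$ remain correct. Also, for fixed $\gamma>1$ in Corollary~\ref{cor:phase}, we have determined the limit of the mean workload, but not its limit law.

\appendix
\section{Proof of Lemma~\ref{lem:busy}}\label{sec:app}
Consider the free evolution from an arbitrary state at $t=0$; in this appendix $\Eb$ and $\Pb$ refer to it. The number $R_t=G_t+H_t$ of stations which are not frozen is nonincreasing. Each of them freezes in a given slot with probability at least $q$, so
\begin{equation}\label{eq:R}
\Eb R_t\le(1-q)^tR_0 .
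\end{equation}
Let $g_t$ and $h_t$ be the probabilities that a given station is light and heavy at time $t$. A light station needs two arrivals to become heavy. Hence $g_{t+1}\ge e^{-a}g_t$ and $h_{t+1}\le ph_t+a^2g_t$, which for small $a$ imply
\begin{equation}\label{eq:h}
h_t\le p^t+a^2g_t\sum_{i\ge1}p^{i-1}e^{ai}\le p^t+3a^2g_t .
\end{equation}

\emph{Starting below the level $b$.} Suppose that $R_0\le(1-\eps/2)b$, and let $s=\lceil2\log_{W+1}(1/a)\rceil$. By~\eqref{eq:h}, each of these $R_0$ stations is ready at time $s+1$ with probability at most $pa+4a^2$. Since $pab\le\log(1/a)$,
\[
\Pb(X_{s+1}=0)\ge(1-pa-4a^2)^{(1-\eps/2)b}\ge a^{1-\eps/3}
\]
for $N$ large. As $R_t$ cannot increase, the argument can be repeated, and
\begin{equation}\label{eq:short}
\Eb L\le(s+1)a^{-1+\eps/3}=o(1/a).
\end{equation}

\emph{Proof of~\eqref{eq:L}.} For a general starting state, let $t_0=\lceil\log_{W+1}N\rceil$, and let $t_1$ be the first $t\ge t_0$ such that $\Eb R_t\le(1-\eps)b$. This time is deterministic, and $t_1\le C\Lambda/a$ by~\eqref{eq:R} and~\eqref{eq:facts}. For $t_0\le t<t_1$, inequality~\eqref{eq:h} gives
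\[
(1-\eps)b<\Eb R_t\le1+(1+3a^2)\Eb G_t .
\]
Both $G_t$ and $R_t$ are sums of independent Bernoulli variables. By Chernoff's bounds,
\[
\Pb\bigl(G_t<(1-2\eps)b\bigr)\le e^{-cb}\quad(t_0\le t<t_1),\qquad\Pb\bigl(R_{t_1}>(1-\eps/2)b\bigr)\le e^{-cb}.
\]
Let $m\le(1-p)^{-N}$ be the supremum of $\Eb L$ over all starting states. The Markov property at $t_1$ and~\eqref{eq:short} give $m\le C\Lambda/a+e^{-cb}m$, so that $m=O(\Lambda/a)$. In the same way,
\[
\Eb L_-\le t_0+t_1e^{-cb}+o(1/a)+e^{-cb}m=t_0+o(1/a),
\]
and $\mu at_0\to\rho$. Finally, each of $L$ and $L_-$ counts the visits to some set of states before the end of the busy period. If such a count has mean at most $m'$ from every state, the Markov property bounds its second moment by $2m'^2$. This proves~\eqref{eq:L}.

\emph{Proof of~\eqref{eq:Gup}.} There is nothing to prove when $\theta=1$. Otherwise $qb=\log(1/a)+o(1)$. For any $r>0$, apply~\eqref{eq:R} and Markov's inequality from the first time at which $R_t\le2r$. The expected number of slots with $r<R_t\le2r$ is then at most $\sum_{i\ge0}2(1-q)^i=2/q$. Each of these slots ends the cycle with conditional probability at most $e^{-qr}$, and in that case $G'\le2r$. Summing over $r=2^i(1+\eps)b$, $i\ge0$, we get
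\[
\Eb\bigl[(G')^2;\,L\ge1,\ G'>(1+\eps)b\bigr]\le\frac{Cb^2}q\sum_{i\ge0}4^ie^{-2^i(1+\eps)qb}=O(b^2a^\eps).
\]
By~\eqref{eq:L0}, which concerns the mini-slot alone, the event $L=0$ contributes $O(q^{-2})=o(b^2)$. This proves~\eqref{eq:Gup}.\qed

\end{document}
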